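# How Long Does It Take to Test Many Forecasters?

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $M$ forecasters knows the distribution of a binary process, and the rest are uninformed and strategic. We ask how many periods a sequential test needs to fail every false expert, if it must pass a true expert with high probability whatever the process and whatever the others predict. When the true probabilities are i.i.d. draws that no single forecast covers, the answer as $M\to\infty$ is $(1/I+1/C+o(1))\log M$. Here $I$ is the mutual information between the true forecast and the outcome, and $C$ is their common information in the sense of Wyner, or its analogue for interval forecasts. The bound is attained, without knowledge of either constant, by cross-calibrating everyone against the forecaster with the best record so far. The formula extends to a class of stationary environments. Tests based on individual scores are generally slower: with exact i.i.d. forecasts taking finitely many values, they need $(2/I+o(1))\log M$ periods, which can be almost twice as long.

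# 1 Introduction

A client choosing among forecasters usually faces many candidates and a short track record. Even if one candidate really knows the odds, some of the others will look good by chance, and they can choose their predictions to make this likely. How long must the client wait before she can dismiss them all?

A lone false expert cannot in general be dismissed at any date. Foster and Vohra (1998) showed that he can pass the calibration test of Dawid (1982), and Sandroni (2003) extended this to all finite tests that pass the truth. Feinberg and Stewart (2008) showed that competition helps. Their cross-calibration test examines the frequency of an event conditional on the whole profile of predictions. A true expert passes regardless of what the others do, and in his presence a false expert fails on all but a category one set of distributions.

That conclusion holds for any finite number of experts, but it concerns an infinite record. On a finite record the number matters a great deal. False experts can arrange that no profile of predictions recurs for a length of time exponential in their number, leaving the tester no frequencies to examine.

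We determine the shortest time in which any sequential test can do the job. We keep the requirement that a true expert pass against all strategies of the others, allowing a fixed probability of error. To describe what false experts do not know, suppose first that the true probabilities are i.i.d. draws revealed to just one of $M$ experts. The time required is then, to first order,

$$\left(\frac1I+\frac1C\right)\log M .$$

The constant $I$ is Shannon's mutual information between the true forecast and the outcome. When forecasts are exact probabilities, $C$ is the common information of Wyner (1975) between the same two variables.

To see why there are two terms, suppose that outcomes are fair coin tosses that the true expert foresees. Half of the false experts, the *decoys*, guess every toss. The other half, the *sleepers*, announce 50%. After about $\log_2M$ periods only the true expert has a perfect record. Yet no sleeper can be dismissed, since some guesser would have been that lucky even if 50% had been the right prediction. Now the sleepers begin to guess, and the luckiest of them lasts another $\log_2M$ periods.

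When the true expert is himself uncertain, the two stages call for different kinds of luck. A decoy need only predict as well as the true expert. A sleeper must do more, because the tester now knows whom to cross-calibrate him against. His predictions must leave the true expert's predictions with nothing to add. Wyner's common information measures how unlikely this is to happen by chance.

We show that no strategy of the false experts does better, even if they collude and know who the true expert is. The test that holds them to this bound cross-calibrates each expert against the current leader. We also find the number of false experts who survive along the way. Up to factors $M^{o(1)}$, it stays at $M$ for $(\log M)/I$ periods and then falls by a factor $e^{-C}$ per period.

For interval forecasts, these results extend to stationary ergodic environments in which the true expert's past forecasts add nothing to past outcomes in predicting the next outcome. Without that condition, our upper and lower bounds have the same rate $C$ but differ in the length of the first stage. We do not close this gap.

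Earlier comparative tests rely largely on likelihoods or scores. Al-Najjar and Weinstein (2008) obtain finite-time guarantees for a likelihood comparison of two experts, and Kavaler and Smorodinsky (2019) characterize a likelihood ratio test axiomatically at the infinite horizon. The model confidence sets of Hansen, Lunde, and Nason (2011), and their sequential versions due to Arnold et al. (2024), compare losses. The closest procedure to ours is that of Kim and Ramdas (2025), who choose a rival on one part of an i.i.d. sample and compare mean scores with that rival on the rest. They prove optimal rates in the number of candidates. Our test shares their division into selection and comparison. We obtain the exact constant, against strategic forecasters and among all sequential tests.

The constant shows that scores are not enough. If the true probability is 40% or 60% with equal chances and forecasts are exact, our test needs about $55\log M$ periods for large $M$. Every test based on the experts' separate final scores, likelihoods, or calibration tables needs about $99\log M$.

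Our tools come from information theory. The leader is chosen by a version of the maximum mutual information decoder, and the upper bound uses the method of types; see Csiszár and Körner (2011) for both. The lower bound uses Wyner's soft covering argument twice; see also Cuff (2013).

# 2 The Leader Test

An outcome $\omega_t\in\{0,1\}$ is realized in each period $t=1,2,\ldots$. We write $\omega^t=(\omega_1,\ldots,\omega_t)$, and similarly for other sequences. A distribution $P$ of the process is described by its conditional probabilities $p_t=P(\omega_t=1\mid\omega^{t-1})$. Logarithms are natural.

A *forecast* is a closed interval from a fixed menu. The finite menu $\mathcal A_n$, for $n\ge2$, consists of the intervals $[(l-1)/n,l/n]$, $l=1,\ldots,n$. The menu of *exact* forecasts consists of the points of $[0,1]$. Before $\omega_t$ is drawn, each expert $j\in\{1,\ldots,M\}$ announces a forecast $Y^j_t$. Announcements are simultaneous, may be random, and may depend on all earlier forecasts and outcomes. An expert is *truthful* if his forecast always contains $p_t$.

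A *test* with horizon $T$ is a measurable map from the forecasts and outcomes of the first $T$ periods to the set of experts who pass. Fix $\alpha\in(0,1)$. A test has *level $\alpha$* if a truthful expert passes with probability at least $1-\alpha$, for every $P$ and all strategies of the others.

We first define our test for the menu $\mathcal A_n$. For finite-valued sequences $U_t,V_t$ and a block of periods, let $\hat H(U\mid V)$ be the conditional entropy under the empirical distribution of $(U_t,V_t)$ on that block. Given a memory $k\ge0$, let

$$W^i_t=(Y^i_u,\omega_u)_{u=t-k}^{t-1}$$

be the recent record of expert $i$. For $s>k$, the *leader* $\lambda=\lambda(k,s)$ is the first expert $i$ who minimizes $\hat H(\omega\mid W^i,Y^i)$ on the block $(k,s]$. He is the expert whose forecasts, recalibrated with hindsight, have the smallest logarithmic loss.

For $t>s$ and a triple $(w,x,y)$, let $\nu$ be the number of periods $u\in(s,t]$ in which $(W^\lambda_u,Y^\lambda_u,Y^j_u)=(w,x,y)$. If $\nu>0$, let $f$ be the frequency of the outcome 1 in those periods. Expert $j$ *fails at date $t$* if, for some $k<s<t$ and some $(w,x,y)$,

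$$\nu\cdot\operatorname{dist}(f,y)>b_{k,t}:=\sqrt{2t\log\big((2n)^k\,nt/\alpha\big)}. \tag{1}$$

He passes the *leader test* with horizon $T$ if he has not failed at any date $t\le T$. Only $k=0$ is needed when the true probabilities are i.i.d.

With exact forecasts, round each forecast to the lowest interval of $\mathcal A_n$ that contains it, and require an expert to pass for every $n\ge2$.

# 3 A True Expert

The threshold in (1) does not depend on $M$. This is possible because the leader is chosen before the periods in which he is used.

**Proposition 1** *For every $P$ and all strategies of the others, the probability that a truthful expert ever fails the leader test is at most $\alpha$.*

**Proof.** Consider the menu $\mathcal A_n$. Let $j$ be truthful, and fix $k,s,t$ and $(w,x,y)$. Let $\zeta_u$ indicate that period $u$ is counted in $\nu$. It is determined before $\omega_u$ is drawn, so the sums of $\zeta_u(\omega_u-p_u)$ form a martingale. Each increment lies in a predictable interval of length at most one.

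Since $p_u\in y$ whenever $\zeta_u=1$, the left side of (1) is at most $|\sum_u\zeta_u(\omega_u-p_u)|$. By the Azuma–Hoeffding inequality, (1) has probability at most $2\exp(-2b_{k,t}^2/t)$. There are $(2n)^kn^2$ triples and fewer than $t$ values of $s$. The probability of ever failing is therefore at most

$$\frac{2\alpha^4}{n^2}\sum_{k\ge0}(2n)^{-3k}\sum_{t\ge2}t^{-3}<\frac{\alpha}{n^2}.$$

Summing over $n\ge2$ covers exact forecasts. ■

# 4 False Experts: The Time to Exposure

An *environment* is a prior from which Nature draws $P$. One expert $K$, chosen uniformly and independently, is the true expert. He announces $X_t$, the lowest forecast containing $p_t$. Let $Z_t=(X_t,\omega_t)$. We consider two kinds of environment.

- In an *independent* environment, the $p_t$ are i.i.d. draws from a distribution $\pi$, and $P$ is the corresponding product measure. The menu may be finite or exact.
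- In a *stationary* environment, the menu is finite and $(Z_t)$ is stationary and ergodic under the prior.

The other experts are false. Their forecasts in period $t$ may be any measurable functions of $K$, $Z^{t-1}$, and a shared random variable $\xi$ that is independent of $(K,P,\omega)$. The tester does not observe $K$. The prior is used only to evaluate the false experts' chances; the level of a test still refers to every $P$.

Call a joint law of a forecast $X$, an outcome $\omega$, and a second forecast $Y$ *admissible* if

$$\Pr(\omega=1\mid X,Y)\in Y\quad\text{almost surely}. \tag{2}$$

This says that $Y$ is cross-calibrated against $X$. For a law $Q$ of $(X,\omega)$, let

$$c(Q)=\min I(Y;X,\omega), \tag{3}$$

where $I(\cdot\,;\cdot)$ denotes mutual information and the minimum is over admissible laws with marginal $Q$. Taking $Y$ to be the forecast containing $\omega$ shows that $c(Q)\le\log2$.

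For exact forecasts, $c(Q)$ is Wyner's common information: the least value of $I(V;X,\omega)$ over variables $V$ that make $X$ and $\omega$ conditionally independent. Indeed, an admissible $Y$ is such a variable. Conversely, for any such $V$, the forecast $Y=\Pr(\omega=1\mid V)$ is admissible and is a function of $V$.

Extend $(Z_t)$ to a two-sided stationary process, and set

$$h_0=H(\omega_0\mid\omega_{<0}),\qquad h_1=H(\omega_0\mid Z_{<0}),\qquad h_2=H(\omega_0\mid X_0,Z_{<0}).$$

The constants of the environment are

$$I^+=h_0-h_2,\qquad I^-=h_1-h_2,\qquad C=E\big[c(\text{law of }Z_0\text{ given }Z_{<0})\big].$$

We always have $I^-\le I^+$. When they are equal, we say that information is *short-lived* and write $I$ for the common value. This holds, for example, if $p_t$ is $1/2$ plus or minus a persistent amount, with signs given by independent fair coins.

In an independent environment information is short-lived, $I=I(X_1;\omega_1)$, and $C=c(\text{law of }Z_1)$. Both constants are positive unless a single forecast has $\pi$-probability one. For $I$, this is because $E[p_1\mid X_1]$ is strictly increasing in $X_1$. If $C=0$, then an optimal $Y$ is independent of $Z_1$, so one forecast contains $E[p_1\mid X_1]$ almost surely, and hence contains $p_1$ almost surely.

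Throughout, we fix the environment and a number $\tau>0$, set $T=\lceil\tau\log M\rceil$, and let $M\to\infty$. Let $N$ be the number of false experts who pass.

**Theorem 1** *Consider an independent or stationary environment with short-lived information and $I,C>0$. Let*

$$\beta=1-C\max\{\tau-1/I,\,0\}.$$

*(a) If $\gamma>\beta$, then under the leader test $\Pr(N>M^\gamma)\to0$, uniformly over the false experts' strategies.*

*(b) If $0\le\gamma<\beta$, then the false experts have strategies for which $\liminf\Pr(N>M^\gamma)\ge1-\alpha$ under every sequence of level-$\alpha$ tests.*

*In particular, if $\tau>1/I+1/C$, the leader test fails all false experts with probability tending to one. If $\tau<1/I+1/C$, no sequence of level-$\alpha$ tests does so.*

The tests in (b) may be tailored to the environment. Parts (a) and (b) are special cases of Propositions 2 and 3 below. The last two assertions follow by taking $\beta<\gamma<0$ and $\gamma=0$, respectively. We first record some properties of (3).

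**Lemma 1** *The minimum in (3) is attained, and $c$ is continuous when the menu is finite. In an independent environment with exact forecasts, let $I_n$ and $C_n$ be the constants for the same $\pi$ and the menu $\mathcal A_n$. Then $\liminf I_n\ge I$ and $\liminf C_n\ge C$.*

**Proof of Lemma 1.** Represent forecasts by their midpoints, so that all laws are defined on one compact metric space. Condition (2) is equivalent to

$$E[g(X,Y)(\omega-\min Y)]\ \ge\ 0\ \ge\ E[g(X,Y)(\omega-\max Y)]$$

for all continuous $g\ge0$. These inequalities are preserved under mixtures and weak limits, including limits as $n\to\infty$. Mutual information is weakly lower semicontinuous. Passing to convergent subsequences gives attainment, lower semicontinuity of $c$, and both limit inequalities.

It remains to prove upper semicontinuity for a finite menu. If $Q'\to Q$, we can write $Q'=(1-\delta)Q+\delta Q''$ with $\delta\to0$. Mix an optimal law for $Q$ with any admissible law for $Q''$ in these proportions. The mixture is admissible for $Q'$, and its mutual information tends to $c(Q)$. ■

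Let $Q_t$ be the law of $Z_t$ given $Z^{t-1}$. On any sequence of blocks whose lengths tend to infinity, the averages of

$$-\log\Pr(\omega_t\mid\omega^{t-1}),\quad-\log\Pr(\omega_t\mid Z^{t-1}),\quad-\log\Pr(\omega_t\mid X_t,Z^{t-1}),\quad c(Q_t) \tag{4}$$

converge in probability to $h_0,h_1,h_2$, and $C$. With a finite menu, the average of $-\log Q_t(Z_t)$ converges likewise to $h=H(Z_0\mid Z_{<0})$, and the empirical law of $(Z_{t-k},\ldots,Z_t)$ converges to the stationary law.

In independent environments this is the law of large numbers. In stationary environments it follows from the usual proof of the Shannon–McMillan theorem. Replacing the finite past by the infinite past changes the $t$th term by an amount that tends to zero in $L^1$, by martingale convergence, bounded second moments, and Lemma 1. The ergodic theorem then applies.

## 4.1 Facing the Leader

**Proposition 2** *Consider an independent or stationary environment with $I^->0$. If $\gamma>1-C\max\{\tau-1/I^-,0\}$, then under the leader test $\Pr(N>M^\gamma)\to0$, uniformly over the false experts' strategies.*

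**Proof.** The following lemma bounds the chance that predictions made in advance look informative afterwards.

**Lemma 2** *Let $U_t$ be adapted and $V_t$ predictable with respect to a filtration $(\mathcal F_t)$, with $(U_t,V_t)$ taking values in a product set of size $d$. Let $q_t$ be the law of $U_t$ given $\mathcal F_{t-1}$. On a block of $m$ periods, for every real $a$,*

$$\Pr\Big(\hat H(U\mid V)\le-\frac1m\sum_t\log q_t(U_t)-a\Big)\le(m+1)^de^{-ma}.$$

**Proof of Lemma 2.** There are at most $(m+1)^d$ possible empirical distributions. Fix one, with conditional probabilities $\rho(u\mid v)$, chosen arbitrarily for unused $v$. The product $\prod_t\rho(U_t\mid V_t)/q_t(U_t)$ has mean at most one. When this empirical distribution is realized, the product equals

$$\exp\Big(-m\hat H(U\mid V)-\sum_t\log q_t(U_t)\Big),$$

which is at least $e^{ma}$ on the event in question. Apply Markov's inequality and sum over empirical distributions. ■

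Suppose first that the menu is finite. Condition on $K$ and $\xi$, so that each false forecast in period $t$ is a function of $Z^{t-1}$. None of the bounds below depends on these functions.

We may assume that $\tau>1/I^-$ and $C>0$, since otherwise $\gamma>1$. Choose $\sigma\in(1/I^-,\tau)$ and $\varepsilon>0$ such that

$$\sigma(I^--3\varepsilon)>1,\qquad 1-(\tau-\sigma)(C-4\varepsilon)<\gamma. \tag{5}$$

By martingale convergence and Lemma 1, there is a $k$ such that $W=(Z_{-k},\ldots,Z_{-1})$ satisfies

$$H(\omega_0\mid X_0,W)\le h_2+\varepsilon,\quad H(Z_0\mid W)\le h+\varepsilon,\quad E\big[c(\text{law of }Z_0\text{ given }W)\big]\ge C-\varepsilon. \tag{6}$$

Let $s=\lceil\sigma\log M\rceil$ and $m=T-s$.

*The true expert becomes the leader.* Consider the block $(k,s]$. With probability tending to one, $\hat H(\omega\mid W^K,Y^K)\le h_2+2\varepsilon$, and the average of $-\log\Pr(\omega_t\mid Z^{t-1})$ is at least $h_1-\varepsilon$. A false expert $j$ can then be the leader only if $\hat H(\omega\mid W^j,Y^j)$ is at least $I^--3\varepsilon$ below that average.

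Apply Lemma 2 with $U_t=\omega_t$ and $V_t=(W^j_t,Y^j_t)$. The probability that this happens for some false expert is at most

$$M(s+1)^{O(1)}e^{-(s-k)(I^--3\varepsilon)},$$

which tends to zero by (5).

*Cross-calibration against him requires luck.* We claim that some $\delta>0$ has the following property. Suppose that a law $\rho$ of $(W,Z,Y)$, where $Z=(X,\omega)$, has its $(W,Z)$-marginal within $\delta$ of the stationary law, and that

$$\rho(w,x,y)\cdot\operatorname{dist}\big(\rho(\omega=1\mid w,x,y),\,y\big)\le\delta\quad\text{for all }(w,x,y). \tag{7}$$

Then $H_\rho(Z\mid W,Y)\le h-C+3\varepsilon$.

Indeed, when $\delta=0$, the conditional law of $(X,\omega,Y)$ given each $w$ is admissible. Hence (6) gives

$$H_\rho(Z\mid W,Y)=H_\rho(Z\mid W)-I_\rho(Y;Z\mid W)\le h-C+2\varepsilon.$$

Both the entropy and the left side of (7), read as zero on null triples, are continuous in $\rho$. The claim follows by compactness.

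Let $G$ be the event that $\lambda(k,s)=K$ and that, on $(s,T]$, the empirical law of $(W^K_t,Z_t)$ is within $\delta$ of the stationary law and the average of $-\log Q_t(Z_t)$ is at least $h-\varepsilon$. Then $\Pr(G)\to1$.

For large $M$ we have $b_{k,T}/m\le\delta$. If $G$ occurs and a false expert $j$ passes, the empirical law of $(W^K_t,Z_t,Y^j_t)$ on $(s,T]$ therefore satisfies (7). By the claim,

$$\hat H(Z\mid W^K,Y^j)\le-\frac1m\sum_{t=s+1}^T\log Q_t(Z_t)-(C-4\varepsilon).$$

Lemma 2, now with $U_t=Z_t$ and $V_t=(W^K_t,Y^j_t)$, and (5) give

$$E[N\mathbf 1_G]\le M(m+1)^{O(1)}e^{-m(C-4\varepsilon)}=o(M^\gamma).$$

Markov's inequality completes the proof for finite menus.

For exact forecasts, use Lemma 1 to choose $n$ with $I_n>0$ and $\gamma>1-C_n\max\{\tau-1/I_n,0\}$. Apply the argument to the rounded forecasts, with $k=0$. The false experts observe the unrounded past, but $Z_t$ is independent of that past, so the laws $q_t$ in Lemma 2 are unchanged. ■

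## 4.2 Decoys and Sleepers

To show that no test is faster, we construct for each sleeper a scenario in which he is truthful. The test must pass him in that scenario. We then show that the average of these scenarios is almost indistinguishable from what actually happens.

**Proposition 3** *Consider an independent or stationary environment with $I^+>0$. If $0\le\gamma<1-C\max\{\tau-1/I^+,0\}$, then the false experts have strategies for which $\liminf\Pr(N>M^\gamma)\ge1-\alpha$ under every sequence of level-$\alpha$ tests. These strategies randomize independently. In an independent environment they use neither $K$ nor the history.*

**Proof.** We use the following standard form of soft covering.

**Lemma 3** *Suppose that, conditional on some $\sigma$-field, $L_1,\ldots,L_r$ are i.i.d., nonnegative, and have mean one. For every $B>0$, their average $\bar L$ satisfies*

$$E|\bar L-1|\le\sqrt{B/r}+2E\big[L_1\mathbf 1\{L_1>B\}\big].$$

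**Proof of Lemma 3.** Each $L_i\mathbf 1\{L_i\le B\}$ has conditional variance at most $B$. The average of these variables is therefore within $\sqrt{B/r}$ of its conditional mean in $L^1$. The remaining parts contribute at most twice their mean. ■

Choose $0<\sigma<\min\{\tau,1/I^+\}$ and $\varepsilon>0$ such that

$$\sigma(I^++\varepsilon)<1,\qquad 1-(\tau-\sigma)(C+\varepsilon)>\gamma. \tag{8}$$

Let $s=\lceil\sigma\log M\rceil$ and $m=T-s$. Fix versions of all conditional laws, including on null histories. Let $R_t$ attain $c(Q_t)$, and let $\mu_t$ be its $Y$-marginal. Both are functions of $Z^{t-1}$, and we take them to be constant in an independent environment.

Each false expert tosses a fair coin to choose one of two roles.

- A *decoy* $i$ draws his forecast from the law of $X_t$ given $Z^{t-1}$, evaluated at his own record $(Y^i_u,\omega_u)_{u<t}$.
- A *sleeper* announces the lowest forecast containing $\bar p_t=\Pr(\omega_t=1\mid\omega^{t-1})$ when $t\le s$. When $t>s$, he draws his forecast from $\mu_t$.

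Let $S$ be the set of sleepers and $D$ its complement. Both have at least $M/3$ members with probability tending to one. Condition on such a partition, and note that $K$ is then uniform on $D$. Write $\mathbb P$ for the resulting law of $K$, the forecasts, and the outcomes. All estimates are uniform over these partitions.

*Step 1: The decoys conceal the true expert.* Let $\mathcal H$ be the public history through period $s$. Define another law $\mathbb P_0$ of $\mathcal H$ by letting every member of $D$ act as a decoy, leaving the sleepers unchanged, and drawing $\omega_t=1$ with probability $\bar p_t$.

Under $\mathbb P$, given $K=i$, the history $\mathcal H$ has density

$$\ell_i=\prod_{t\le s}\frac{\Pr(\omega_t\mid X_t,Z^{t-1})}{\Pr(\omega_t\mid\omega^{t-1})}$$

with respect to $\mathbb P_0$, where the numerator is evaluated at the forecasts of expert $i$. The outcomes have the same law under both measures. Hence, under $\mathbb P_0$ and given $\omega^s$, the variables $\ell_i$, $i\in D$, are i.i.d. with mean one.

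Let $B_0=e^{s(I^++\varepsilon)}$, which is $o(M)$ by (8). The convergence in (4) gives

$$E_0[\ell_i\mathbf 1\{\ell_i>B_0\}]=\mathbb P(\ell_K>B_0)\to0.$$

The density of $\mathcal H$ under $\mathbb P$ is the average of the $\ell_i$. By Lemma 3, the total variation distance $\delta_M$ between the two laws of $\mathcal H$ tends to zero.

*Step 2: Each sleeper could be truthful.* For $j\in S$, define $\mathbb P_j$ like $\mathbb P$, except that in each period $t>s$ the triple $(Y^K_t,\omega_t,Y^j_t)$ is drawn from $R_t$ instead of $Q_t\otimes\mu_t$.

Define $\mathbb P'_j$ as follows. Draw $\mathcal H$ from $\mathbb P_0$. Then choose $K\in D$ with probabilities proportional to the $\ell_i$, or uniformly if they all vanish, and continue as under $\mathbb P_j$. This choice reproduces the conditional law of $K$ given $\mathcal H$ under $\mathbb P_j$. Thus $\mathbb P'_j$ and $\mathbb P_j$ differ only in the law of $\mathcal H$, and are within $\delta_M$ in total variation.

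We can generate $\mathbb P'_j$ by first drawing the forecasts of each period and then drawing the outcome 1 with probability

$$r_t=\begin{cases}\bar p_t&\text{if }t\le s,\\ R_t(\omega=1\mid X=Y^K_t,\ Y=Y^j_t)&\text{if }t>s.\end{cases}$$

By (2), we may take $r_t\in Y^j_t$ always. Fix in advance the random numbers used to draw the forecasts and $K$. Every forecast and every $r_t$ is then a function of past outcomes. The $r_t$ define a distribution $P$ for which $j$ is truthful, and the others follow pure strategies. A level-$\alpha$ test passes $j$ with probability at least $1-\alpha$. Averaging over the random numbers gives

$$\mathbb P_j(j\text{ passes})\ge1-\alpha-\delta_M. \tag{9}$$

*Step 3: Many sleepers pass.* The density of $\mathbb P_j$ with respect to $\mathbb P$ is

$$L_j=\prod_{t=s+1}^T\frac{dR_t}{d(Q_t\otimes\mu_t)}(Z_t,Y^j_t).$$

The factors exist because $c(Q_t)<\infty$. Under $\mathbb P$, given $K$ and $Z^T$, the variables $L_j$, $j\in S$, are i.i.d. with mean one.

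Under $\mathbb P_j$, the process $Z$ keeps its original law, and the logarithm of the $t$th factor has conditional mean $c(Q_t)$. These logarithms are i.i.d. and integrable in an independent environment. With a finite menu, their second moments are uniformly bounded. In either case, the convergence in (4) implies that $m^{-1}\log L_j\to C$ in $\mathbb P_j$-probability.

Let $B=e^{m(C+\varepsilon)}$. Then $\mathbb P_j(L_j>B)\to0$, and $BM^\gamma=o(M)$ by (8). Since $\gamma\ge0$, Lemma 3 gives $E|\bar L-1|\to0$, where $\bar L$ is the average over $S$ and $E$ refers to $\mathbb P$.

Finally, let

$$A=\frac1{|S|}\sum_{j\in S}L_j\,\mathbf 1\{L_j\le B\text{ and }j\text{ passes}\}.$$

By (9), $E[A]\ge1-\alpha-o(1)$. On the other hand, $A\le\bar L$ and $A\le BN/|S|$. Therefore

$$E[A]\le\frac{BM^\gamma}{|S|}+\mathbb P(N>M^\gamma)+E|\bar L-1|.$$

The first and last terms tend to zero. This proves the proposition, and with it Theorem 1. ■

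Step 2 uses the full force of the guarantee given to a true expert. He must pass even if a rival who has so far been merely lucky begins to track the true probabilities. A tester who trusts her prior can simply name the leader at the end of the first stage. The second stage is the cost of protecting a true expert when that prior is wrong.

## 4.3 Tests Based on Scores

The *table* of an expert records how often each of his forecasts was followed by each outcome during the $T$ periods. It determines his calibration, his likelihood, and his total under any scoring rule. A *score test* is a test whose verdicts depend only on the $M$ tables.

**Proposition 4** *Consider an independent environment with $I>0$ in which $X_1$ takes finitely many values. If $\tau<2/I$, then the false experts have strategies for which $\liminf\Pr(N\ge1)\ge1-\alpha$ under every sequence of level-$\alpha$ score tests. If forecasts are exact and $\tau>2/I$, then a level-$\alpha$ likelihood ratio test fails all false experts with probability tending to one.*

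**Proof.** Follow the proof of Proposition 3 with $\gamma=0$ and with $I$ in place of $C$. Let $Q$ be the law of $Z_1$, and take $R_t$ to be the law of $(X_1,\omega_1,X_1)$, which is admissible. Steps 1 and 2 do not use the optimality of $R_t$, so (9) holds. Under $\mathbb P_j$, experts $j$ and $K$ now agree after period $s$.

Let $\mathbf x$, $\mathbf y$, and $\boldsymbol\omega$ be the forecasts of $K$, the forecasts of $j$, and the outcomes on $(s,T]$. Let $\theta(\mathbf x)$ be the table of $(\mathbf x,\boldsymbol\omega)$. Modify $\mathbb P_j$ by redrawing $\mathbf x$ from $Q^m(\cdot\mid\boldsymbol\omega)$, conditioned on $\theta(\mathbf x)=\theta(\mathbf y)$. No table changes, so (9) still holds for a score test. The density with respect to $\mathbb P$ becomes

$$L_j=\frac{Q^m(\mathbf y\mid\boldsymbol\omega)}{Q^m(\mathbf y)}\cdot\frac{\mathbf 1\{\theta(\mathbf y)=\theta(\mathbf x)\}}{Q^m(\theta(\mathbf x)\mid\boldsymbol\omega)}.$$

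Under $\mathbb P$, given $K$ and $Z^T$, these variables are again i.i.d. with mean one. Under the modified law, $m^{-1}$ times the logarithm of the first factor tends to $I$ in probability. The second factor exceeds $e^{m\varepsilon/2}$ with probability at most $(m+1)^{O(1)}e^{-m\varepsilon/2}$, since there are only polynomially many tables. Step 3 therefore applies with $B=e^{m(I+\varepsilon)}$.

For the second assertion, let $\Lambda_j$ be the likelihood that expert $j$ assigned to the outcomes. Fail him if $\Lambda_j<(\alpha/M)\max_i\Lambda_i$. If he is truthful, each ratio $\Lambda_i/\Lambda_j$ has mean at most one, so the test has level $\alpha$.

Let $\Lambda_0$ be the likelihood of the constant forecast $E[p_1]$. With probability tending to one, $\Lambda_K/\Lambda_0\ge e^{T(I-\varepsilon)}$. For a false expert, $\Lambda_j/\Lambda_0$ has mean one. Some false expert thus passes with probability at most $o(1)+M^2e^{-T(I-\varepsilon)}/\alpha$, which tends to zero for small $\varepsilon$. ■

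It remains to compare $1/I+1/C$ with $2/I$. The inequality $C\ge I$ is due to Wyner (1975). We include a proof together with the refinements that we need.

**Proposition 5** *Consider an independent environment with exact forecasts in which $p=p_1$ is not constant, and let $\bar p=E[p]$. Then $C\ge I$, with equality only if $p\in\{0,1\}$ almost surely. If $|p-\bar p|\le\delta$ almost surely, then*

$$\frac CI\ge\frac{2\bar p(1-\bar p)}{\delta}-1.$$

**Proof.** Let $Y$ attain $C$. Since $p$ and $\omega$ are independent given $Y$, the chain rule gives

$$C=I+I(Y;p\mid\omega)+I(Y;\omega\mid p)=I(Y;p)+I(Y;\omega)-I. \tag{10}$$

Hence $C\ge I$. If equality holds, then $I(Y;\omega\mid p)=0$, so $Y=E[\omega\mid p,Y]=p$. The condition $I(Y;p\mid\omega)=0$ then makes $p$ a function of $\omega$. Being nonconstant, $p$ determines $\omega$, so $p=\omega$.

For the last inequality, let $J=\mathbf 1\{p>\bar p\}$. Pinsker's inequality gives $I(Y;U)\ge2\operatorname{Var}(E[U\mid Y])$ for every $\{0,1\}$-valued $U$. By (10) and conditional independence,

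$$C+I\ge2\operatorname{Var}(E[J\mid Y])+2\operatorname{Var}(E[\omega\mid Y])\ge4\operatorname{Cov}(J,\omega)=2E|p-\bar p|.$$

Bounding relative entropy by the chi-squared divergence gives

$$I\le\frac{\operatorname{Var}(p)}{\bar p(1-\bar p)}\le\frac{\delta\,E|p-\bar p|}{\bar p(1-\bar p)}.$$

Divide the first bound by the second. ■

With exact i.i.d. forecasts taking finitely many values, the leader test is therefore strictly faster than every score test unless the true expert foresees the outcomes. As his advantage $\delta$ shrinks with $\bar p$ fixed, the ratio of the two times tends to one half.

In the example of the introduction, $p$ is $0.4$ or $0.6$ with equal probability. Writing $\eta$ for the binary entropy function, we have $I=\log2-\eta(0.4)\approx0.02014$. Wyner's (1975) formula for a pair of fair bits that differ with probability $a\le1/2$ is

$$C=\log2+\eta(a)-2\eta\!\left(\frac{1-\sqrt{1-2a}}{2}\right),$$

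and $a=0.4$ gives $C\approx0.1871$. The first stage lasts about $49.7\log M$ periods. Removing the sleepers takes another $49.7\log M$ periods by scores, and $5.3\log M$ by cross-calibration.
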